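\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\New}{\textnormal{\textsc{New}}}
\newcommand{\Repair}{\textnormal{\textsc{Repair}}}
\newcommand{\Race}{\textnormal{\textsc{Race}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Variational Inference in Constant Time:\\ Near-Optimal Local Algorithms for Ferromagnetic Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sparse ferromagnetic Ising model, a constant number of rounds of belief propagation (BP) approximates the Bethe free energy density. However, each round touches the whole graph, and simulating the rounds at one vertex takes a neighborhood of size exponential in their number. We ask how much of the model actually has to be read. We show that the Bethe free energy density, measured from the ground state, can be estimated to within $\epsilon$ by reading $O(\epsilon^{-2}\log(1/\epsilon))$ vertices. For the mean-field free energy, $O(\epsilon^{-2})$ vertices suffice. Both problems require $\Omega(\epsilon^{-2})$. The constants are absolute, so the bounds hold on every graph and at every temperature, including at criticality in zero field. The main step is an algorithm which, when all external fields are at least $h_{min}>0$, draws an \emph{exact} sample from the optimal BP marginal of a vertex after reading at most $2\coth^2(h_{min})$ vertices in expectation.
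\end{abstract}

\section{Introduction}
Graphical models describe high-dimensional distributions through local interactions. The basic example is the Ising model on a graph with $n$ vertices,
\[ \Pr(X=x)=\frac1Z\exp\Big(\sum_{i\sim j}J_{ij}x_ix_j+\sum_i h_ix_i\Big),\qquad x\in\{\pm1\}^n. \]
We call the model \emph{ferromagnetic} if $J_{ij}\ge0$ and $h_i\ge0$ for all $i,j$.

On large models, the free energy $\log Z$ and the marginals are often replaced by their mean-field or Bethe approximations, which are computed by message passing. Koehler \cite{Koe} showed that in ferromagnetic models, mean-field iteration and BP started from all-ones converge to the global optima of these two non-convex problems. Under the usual scaling, the number of rounds needed for error $\epsilon n$ is $poly(1/\epsilon)$, whatever the value of $n$.

It follows that the free energy density can be estimated without reading the whole input: sample some vertices and simulate the iteration around each of them \cite{PR}. On graphs of degree $\Delta$ this reads $\Delta^{poly(1/\epsilon)}$ vertices. A sharper convergence analysis cannot make this polynomial, because on critical regular graphs both iterations need $\Omega(\epsilon^{-1/2})$ rounds \cite{Koe}.

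In this work we ask how many of those vertices are really needed. The answer is about $1/\epsilon^2$, the same number that is needed when the graph has no edges.

\subsection{Background: Variational methods and local access}
Write $H$ for entropy. The \emph{mean-field} approximation to $\log Z$ is the maximum over $x\in[-1,1]^n$ of
\[ \Phi_{MF}(x)=\sum_{i\sim j}J_{ij}x_ix_j+\sum_ih_ix_i+\sum_iH\Big(Ber\Big(\frac{1+x_i}2\Big)\Big). \]
Its critical points solve
\begin{equation}\label{eq:mf}
x_i=\tanh\Big(h_i+\sum_{j\in\partial i}J_{ij}x_j\Big),
\end{equation}
where $\partial i$ is the set of neighbors of $i$.

The \emph{Bethe} approximation is the maximum of
\[ \Phi_{Bethe}(P)=\sum_{i\sim j}J_{ij}\E_{P_{ij}}[X_iX_j]+\sum_ih_i\E_{P_i}[X_i]+\sum_iH(P_i)-\sum_{i\sim j}I(P_{ij}). \]
Here each $P_i$ is a distribution on $\{\pm1\}$, each $P_{ij}$ is a coupling of $P_i$ and $P_j$, and $I(P_{ij})=H(P_i)+H(P_j)-H(P_{ij})\ge0$. By \cite{YFW}, every critical point with positive entries arises from a solution of the BP equations
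\begin{equation}\label{eq:bp}
\nu_{i\to j}=\tanh\Big(h_i+\sum_{k\in\partial i\setminus j}\tanh^{-1}(\theta_{ik}\nu_{k\to i})\Big),\qquad \theta_{ik}=\tanh J_{ik}.
\end{equation}
Its means are $\E_{P_i}[X_i]=\nu_{i\to\emptyset}$, given by the same formula with no neighbor omitted.

Our algorithms access the model through \emph{probes}. A probe of vertex $i$ returns $h_i$ and the list of neighbors of $i$ with their couplings.

Let $E_1=\sum_{i\sim j}J_{ij}+\sum_ih_i$ be the log-weight of the all-ones state. We estimate the densities
\[ \psi_{MF}=\frac{\max\Phi_{MF}-E_1}{n},\qquad \psi_{Bethe}=\frac{\max\Phi_{Bethe}-E_1}{n},\qquad \psi=\frac{\log Z-E_1}{n}, \]
which lie in $[0,\log2]$ for ferromagnetic models. The subtracted term $E_1/n$ is the average of the numbers $h_i+\frac12\sum_jJ_{ij}$. If these are $O(1)$ in mean square, then $O(\epsilon^{-2})$ further probes estimate it too.

\subsection{Our Results}
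\begin{theorem}\label{thm:main}
There are randomized algorithms which, given $\epsilon\in(0,1/2)$ and probe access to an arbitrary ferromagnetic Ising model, output
\begin{enumerate}
\item an estimate of $\psi_{Bethe}$ with mean squared error at most $\epsilon^2$, using $O(\epsilon^{-2}\log(1/\epsilon))$ probes in expectation;
\item an estimate of $\psi_{MF}$ with mean squared error at most $\epsilon^2$, using $O(\epsilon^{-2})$ probes in expectation.
\end{enumerate}
The implied constants do not depend on the graph, on $J$, or on $h$.
\end{theorem}

The second bound is optimal, and the first is optimal up to the logarithm (Example~\ref{ex:lower}). Both come from a result about individual marginals. When all fields are positive, each variational problem has a unique maximizer (Lemma~\ref{lem:landscape}). Let $m_i$ be the mean of $X_i$ under this maximizer.

\begin{theorem}\label{thm:coin}
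Fix either approximation. There is an algorithm which, given a vertex $i$ of a ferromagnetic Ising model and a number $0<h_{min}\le\min_jh_j$, outputs a bit that equals $1$ with probability exactly $m_i$. It makes at most $2\coth^2(h_{min})$ probes in expectation.
\end{theorem}

To get an exact sample of the marginal, output $+1$ when the bit is $1$ and a fair sign otherwise.

\begin{remark}[Running time]\label{rmk:time}
Assume unit-cost real arithmetic, elementary functions and uniform random variables. Suppose each adjacency list is sorted and stored with the prefix sums of its couplings. Then the expected running times exceed the stated probe bounds by a factor $O(\log(2+\Delta+\|J\|_\infty))$, where $\Delta$ is the maximum degree and $\|J\|_\infty$ is the largest coupling. Plain lists can be put in this form when they are probed.
\end{remark}

The same algorithms estimate the true free energy on locally tree-like graphs and in the mean-field regime (Corollary~\ref{cor:true}). The sign condition on $h$ is necessary: with fields of both signs, no bound polynomial in the degree and the weights is possible (Theorem~\ref{thm:mixed}).

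\medskip\noindent\textbf{Techniques:} We add a uniform field $\eta$ and lower it from $\infty$, where the fixed point is exactly all-ones. A message is then a distribution function in the variable $t=\tanh\eta$, and we sample from this distribution instead of computing it.

The sample is represented by one path in the computation tree, ending at the added field. As $t$ decreases, the end of the path occasionally breaks. We then back up along the path and try to repair it, using \emph{pairs} of independent recursive samples. The recursion has unbounded depth, and we use no contraction estimate to control it. Instead, a conserved potential shows that it creates at most $1/t^2$ paths in expectation.

The exponent $2$ is just small enough. Fields of order $t$ contribute at most order $t$ to the free energy density, so about $t^2/\epsilon^2$ samples suffice at that scale. Every scale therefore costs $O(1/\epsilon^2)$.

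\subsection{Related Work}
Dembo and Montanari \cite{DM} proved that BP converges on ferromagnets in a positive field, and that the Bethe prediction is correct on graphs converging locally to random trees. Koehler \cite{Koe} treated arbitrary graphs and zero field. We are not aware of an earlier $poly(1/\epsilon)$ probe bound for either variational problem on sparse graphs at all temperatures.

Lelarge and Zhou \cite{LZ} used correlation decay to estimate free energies in sublinear time. For the monomer-dimer model they use $(1/\epsilon)^{\tilde O(\sqrt\Delta)}$ queries and prove an $\Omega(\epsilon^{-2})$ lower bound. Jain, Koehler and Mossel \cite{JKM} estimate the true and mean-field free energies from an induced subgraph on $\tilde O(\epsilon^{-8})$ random vertices. They allow couplings of either sign and use a weaker form of access, but a sample of constant size is informative only for dense models.

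Local perfect samplers for the true Gibbs measure are known under spatial mixing and growth assumptions \cite{AJ1,AJ2}, and in the strict tree uniqueness regime \cite{PMS}. Feng, Guo and Wang \cite{FGW} give a global perfect sampler for ferromagnets in a field. Theorem~\ref{thm:coin} concerns the variational marginals, which for BP are the true ones on trees. Its cost does not depend on the temperature or the degree.

Several of our ideas have antecedents. The sampler is a recursive Bernoulli factory in the sense of \cite{KO}, and its path resembles the backbone of a random current \cite{AF}. Lazy recursion along random ranks was used for matchings and independent sets in \cite{NO,YYI}. Running different samples to different depths appears in \cite{CRT} and in multilevel Monte Carlo \cite{Giles}.

\section{Exact Sampling from Fixed Points}
We will write both systems of equations using the operation
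\[ a\oplus b=\frac{a+b}{1+ab},\qquad\text{which satisfies}\quad \tanh u\oplus\tanh v=\tanh(u+v). \]
This section gives a sampler for any system built from $\oplus$ and nonnegative linear combinations.

\subsection{The algorithm}
\begin{defn}
A \emph{circuit} is a countable set of \emph{gates}. Each gate $g$ has an equation of one of four kinds:
\[ g=t\ \ (\text{source}),\qquad g=1\ \ (\text{unit}),\qquad g=\sum_kc_kg_k\ \ (\text{sum}),\qquad g=a\oplus b. \]
Here $g_k,a,b$ are gates and $c_k\ge0$. Sums may be empty or infinite, and cycles are allowed. A \emph{solution at level} $t\in(0,1]$ assigns a value in $[0,1]$ to each gate so that all the equations hold.
\end{defn}

Fix a circuit and a solution $(p_g)$ at level $1$. A \emph{witness} consists of a stack of pairs of gates and a \emph{label} in $[0,1)$. The algorithm has three procedures, and all its random choices are fresh.

\medskip\noindent $\New(g)$, for $p_g>0$. Start at $g$ with an empty stack and repeat the following, with $g$ denoting the current gate.
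\begin{itemize}
\item If $g=\sum_kc_kg_k$, move to $g_k$ with probability $c_kp_{g_k}/p_g$.
\item If $g=a\oplus b$, then with probability $p_a/(p_a+p_b)$ push $(g,b)$ and move to $a$. Otherwise push $(g,a)$ and move to $b$.
\item At a source, return the stack with a uniform label in $(0,1)$. At a unit, return the stack with label $0$.
\end{itemize}

\noindent $\Repair(w)$, for a witness $w$ with label $u>0$. While the stack of $w$ is nonempty:
\begin{itemize}
\item Pop a pair $(g,b)$. With probability $p_gp_b$, set $w'=\New(g)$ and $w''=\New(b)$, and run $\Race(\{w',w''\},u)$.
\item If this race is run and succeeds, put the current stack of $w'$ on top of the remaining stack of $w$. Give $w$ the current label of $w'$ and return success.
\end{itemize}
If the loop ends without returning, return failure.

\medskip\noindent $\Race(S,u)$, for a set $S$ of one or two witnesses and a \emph{target} $u>0$. While the largest label in $S$ is at least $u$, call $\Repair$ on the witness with that label, and return failure if the repair fails. Once all labels are below $u$, return success.

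\medskip
A \emph{run from $g$ to level $t$} means $\Race(\{\New(g)\},t)$. In this section we assume that $\New$ terminates almost surely from every gate with $p_g>0$.

\subsection{Main cost bound}
\begin{lemma}\label{lem:cost}
A run to level $t$ terminates almost surely and makes at most $t^{-2}$ calls to $\New$ in expectation.
\end{lemma}
\begin{proof}
Call the initial race \emph{outer} and all other races \emph{inner}. If there are $R$ inner races, then there are $1+2R$ calls to $\New$.

An \emph{inspection} is one evaluation of the loop condition of a race. Either it \emph{passes}, meaning that all labels are below the target, or it reveals the largest label and the witness carrying it. Number the inspections of all races in the order they occur, and let $u_k$ be the target of the $k$th. If this inspection is the first of its race, set $\ell_k=1$. Otherwise call it a \emph{repeat}, and let $\ell_k$ be the label revealed at the previous inspection of the same race. We always have $t\le u_k\le\ell_k\le1$.

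Let $\mathcal F_k$ be generated by the outcomes of the first $k-1$ inspections and by all random choices made before the $k$th, other than the values of the uniform labels. This information determines the execution up to inspection $k$. We claim that
\begin{equation}\label{eq:uniform}
\text{given $\mathcal F_k$, the nonzero labels being inspected are independent and uniform on $(0,\ell_k)$.}
\end{equation}
All that is known about an unrevealed uniform label is an upper bound. These labels are therefore conditionally independent and uniform below their bounds, and it suffices to identify the bounds. At a first inspection they equal $1$. Now suppose an inspection reveals the label $\ell$. The other label in that race, if there is one, now has bound $\ell$ and is not examined during the repair. If the repair succeeds, the replacement label has just passed an inspection with target $\ell$, so its bound is also $\ell$. This proves \eqref{eq:uniform}.

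By \eqref{eq:uniform}, an inner inspection passes with conditional probability at least $(u_k/\ell_k)^2$. Hence for every fixed $K$,
\begin{equation}\label{eq:potential}
\E\sum_{k\le K\text{ inner}}\ell_k^{-2}\ \le\ \E\sum_{k\le K\text{ inner, passing}}u_k^{-2}.
\end{equation}
Every term is at most $t^{-2}$, so both sides are finite.

When an inner inspection $k$ passes, its race succeeds, and so does the repair that started that race. Inspection $k+1$ is therefore a repeat in the parent race, with $\ell_{k+1}=u_k$. Thus the sum on the right of \eqref{eq:potential} is at most
\[ \sum_{k\le K\text{ inner repeat}}\ell_k^{-2}\ +\ A\ +\ t^{-2}\,\mathbf 1[\text{inspection $K+1$ occurs}],\qquad A:=\sum_{k\text{ outer repeat}}\ell_k^{-2}. \]
The sum on the left of \eqref{eq:potential} equals $R_K+\sum_{k\le K\text{ inner repeat}}\ell_k^{-2}$, where $R_K$ counts the inner races whose first inspection has index at most $K$. The inner repeats cancel, which leaves
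\begin{equation}\label{eq:RK}
\E R_K\le\E A+t^{-2}\Pr(\text{inspection $K+1$ occurs}).
\end{equation}

To bound $\E A$, let $V(\ell)=(t^{-2}-\ell^{-2})/2$. This function is nonnegative on $[t,1]$ and satisfies
\[ \frac1\ell\int_t^\ell\big(u^{-2}+V(u)\big)\,du=V(\ell). \]
At an outer inspection with $\ell_k=\ell$, the label $u$ is either $0$ or uniform on $(0,\ell)$. Another outer inspection can occur only if $u\ge t$, and it then has bound $u$ and contributes $u^{-2}$ to $A$. By induction on $j$, the next $j$ outer repeats contribute at most $V(\ell)$ in conditional expectation. Hence $\E A\le V(1)$.

By \eqref{eq:RK} and monotone convergence, $\E R<\infty$, so almost surely only finitely many races and labels are created. Each inspection either ends a race or uses up a label, and only finitely much work is done between inspections. So the run terminates. The last term of \eqref{eq:RK} now tends to $0$, and we get $\E[1+2R]\le1+2V(1)=t^{-2}$.
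\end{proof}

\subsection{Distribution of the output}
Start from $\New(g)$ and call $\Repair$ repeatedly, until it fails or the label is $0$. The labels decrease. By Lemma~\ref{lem:cost} with $t=1/2,1/3,\dots$, almost surely each repair terminates and only finitely many labels exceed any given $t>0$.

Let $D_g$ be the label at which a repair fails, with $D_g=0$ if none does. A run to level $t$ is an initial part of this process. It succeeds if and only if $D_g<t$, and otherwise it reveals $D_g$. Define
\[ F_g(t)=p_g\Pr(D_g<t), \]
and set $F_g=0$ when $p_g=0$.

\begin{lemma}\label{lem:law}
For every $t\in(0,1]$, the values $F_g(t)$ form a solution at level $t$.
\end{lemma}
\begin{proof}
The equations of source, unit and sum gates follow directly from the definition of $\New$. Let $g=a\oplus b$. If $p_g=0$ then $p_a=p_b=0$ and the equation holds, so assume $p_g>0$.

Suppose $\New(g)$ first moves to $a$. Above its bottom pair $(g,b)$, the witness evolves as a witness for $a$ until that witness fails, at the label $D_a$. Then $(g,b)$ is popped, and with probability $p_gp_b$ two new witnesses are created. They evolve independently of each other and of the past. Let $D_g'$ and $D_b'$ be their failure labels. Their race succeeds exactly when $\max(D_g',D_b')<D_a$, and in that case the first of them replaces the whole witness. Therefore
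\[ D_g=\begin{cases}D_g'&\text{if the race is run and }\max(D_g',D_b')<D_a,\\ D_a&\text{otherwise.}\end{cases} \]
This also holds when $D_a=0$. In particular $D_g\le D_a$, and given $D_a=u\ge t$, the event $D_g<t$ has probability $F_b(u)F_g(t)$. The case where $\New(g)$ moves to $b$ is symmetric.

Put $c=1+p_ap_b$, so that $cp_g=p_a+p_b$. The first move goes to $a$ with probability $p_a/(cp_g)$. Computing $cp_g\Pr(D_g\ge t)$ gives
\[ c\big(p_g-F_g(t)\big)=\int_t^1\big(1-F_b(u)F_g(t)\big)\,dF_a(u)+\int_t^1\big(1-F_a(u)F_g(t)\big)\,dF_b(u). \]
A nonzero failure label is one of countably many uniform variables, so $F_a$ and $F_b$ are continuous on $(0,1]$. Also $F_a(1)=p_a$ and $F_b(1)=p_b$. By the product rule, the right side equals
\[ p_a+p_b-F_a(t)-F_b(t)-F_g(t)\big(p_ap_b-F_a(t)F_b(t)\big). \]
Rearranging gives $F_g(t)\,\big(1+F_a(t)F_b(t)\big)=F_a(t)+F_b(t)$, as required.
\end{proof}

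\section{Sampling the Optimal BP and Mean-Field Marginals}
Lemma~\ref{lem:law} produces some nonnegative solution of a circuit. We first check that for our equations such a solution is the global optimum, and then construct the circuits.

\subsection{Optimization Landscape}
The next lemma is essentially known from \cite{DM,Koe}. We include a direct proof.\footnote{The argument in the May 2019 version of \cite{Koe} uses joint concavity of the BP update in the variables $\nu$. This fails in general, since $a\oplus b$ is strictly convex along the segments $a+b=\text{const}>0$. The proof here does not use it.}

\begin{lemma}\label{lem:landscape}
Suppose all $h_i>0$. Then \eqref{eq:mf} and \eqref{eq:bp} each have exactly one nonnegative solution. These solutions give the unique maximizers of $\Phi_{MF}$ and $\Phi_{Bethe}$ respectively.
\end{lemma}
\begin{proof}
In the variables $\lambda=\tanh^{-1}x$ or $\lambda=\tanh^{-1}\nu$, both systems have the form $\lambda_e=h_e+\sum_{e'}f_{ee'}(\lambda_{e'})$ with $h_e>0$. For mean-field, $f(\lambda)=J\tanh\lambda$. For BP, $f(\lambda)=\tanh^{-1}(\theta\tanh\lambda)$, whose derivative is $\theta(1-\tanh^2\lambda)/(1-\theta^2\tanh^2\lambda)$. In both cases $f(0)=0$, and $f$ is nondecreasing and concave on $[0,\infty)$.

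Let $\lambda,\lambda'$ be nonnegative, and hence positive, solutions. If $\alpha=\min_e\lambda_e/\lambda_e'<1$, then $\lambda_e\ge h_e+\alpha(\lambda_e'-h_e)>\alpha\lambda_e'$ for every $e$, a contradiction. By symmetry $\lambda=\lambda'$.

It remains to show that every maximizer gives a nonnegative solution. A maximizer $x$ of $\Phi_{MF}$ is interior, so it solves \eqref{eq:mf}. It is nonnegative, since otherwise replacing $x$ by $|x|$ would increase the objective.

For $\Phi_{Bethe}$, write $P_{ij}(s,s')=(1+m_is+m_js'+c_{ij}ss')/4$, and replace all $m_i$ and $c_{ij}$ by their absolute values. The new table is $(1+Q)/4$, where $Q=|m_i|s+|m_j|s'+|c_{ij}|ss'$. Up to flipping $s$ and $s'$, the old table is either $(1+Q)/4$ or $(1-Q)/4$. In the second case $|Q|\le Q(1,1)\le1$, so the new table is a distribution. With $s,s'$ uniform, we then have
\[ H\Big(\frac{1\pm Q}4\Big)=\log4-\sum_{k\ge2}\frac{(\mp1)^k\,\E Q^k}{k(k-1)},\qquad \E Q^k\ge0. \]
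So no edge entropy decreases, and the vertex entropies do not change. The energy increases strictly if some $m_i<0$. Hence every maximizer has $m\ge0$.

A maximizer also has positive entries. If $m_i=1$, make $X_i$ independent of each neighbor with mean $1-\delta$. This gains entropy of order $\delta\log(1/\delta)$ and loses $O(\delta)$ energy. Once all $|m_i|<1$, each edge entropy has infinite inward derivative at the ends of the feasible interval for $c_{ij}$.

A maximizer therefore comes from a BP solution $\lambda$, and for every edge
\[ \Lambda_i:=\tanh^{-1}m_i=\lambda_{i\to k}+f(\lambda_{k\to i})\ge0, \]
where $f$ is the function belonging to that edge. Suppose some $\lambda_{i\to j}<0$, and choose one with $\Lambda_i$ minimal. By \eqref{eq:bp}, some $\lambda_{k\to i}$ is negative. Then $\Lambda_k\ge0$ forces $\lambda_{i\to k}>0$. Since $|f(\lambda)|<|\lambda|$ for $\lambda\ne0$,
\[ \Lambda_i-\Lambda_k=\big(\lambda_{i\to k}-f(\lambda_{i\to k})\big)-\big(\lambda_{k\to i}-f(\lambda_{k\to i})\big)>0. \]
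This contradicts minimality.
\end{proof}

\subsection{The two circuits}
Fix one of the two approximations. For $\eta>0$, let $m_i(\eta)$ be the optimal mean of $X_i$ after $\eta$ is added to every field.

\begin{theorem}\label{thm:D}
For every vertex $i$ of a ferromagnetic model there is a random variable $D_i\in[0,1)$ such that
\[ \Pr(D_i<\tanh\eta)=m_i(\eta)\qquad\text{for all }\eta>0. \]
For any $t\in(0,1]$, at most $2/t^2$ probes in expectation suffice to decide whether a fresh sample of $D_i$ is below $t$, and to find its value if it is not.
\end{theorem}
\begin{proof}
Let $\mathsf s$ be a source gate. Let $\tau_i$ be the sum gate equal to $\tanh h_i$ times a unit gate.

\emph{BP.} For each $i$ and each $j\in\partial i\cup\{\emptyset\}$, introduce a \emph{main gate}
\[ \nu_{i\to j}=\mathsf s\oplus\Big(\tau_i\oplus\bigoplus_{k\in\partial i\setminus j}\theta_{ik}\nu_{k\to i}\Big). \]
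The large $\oplus$ is a balanced binary tree over the adjacency list of $i$, in which the entry $j$ is replaced by an empty sum. For an isolated vertex it is an empty sum. At level $1$, give each main gate the value $1$. The gate covering a sublist $B$ then has value $\tanh\sum_{k\in B\setminus j}J_{ik}$.

\emph{Mean-field.} With $\omega_k=(k-\frac12)\pi$, the partial fraction expansion of $\tanh$ reads
\[ \tanh y=\sum_{k\ge1}\frac{2y}{\omega_k^2+y^2}=\sum_{k\ge1}\frac1{\omega_k}\Big(\frac y{\omega_k}\oplus\frac y{\omega_k}\Big). \]
Let $d_i\ge0$ be the least integer with $w_i:=2^{-d_i}\sum_jJ_{ij}\le1$. Introduce gates
\[ y_i=\sum_j2^{-d_i}J_{ij}x_j,\qquad T_{i,0}=\sum_{k\ge1}\frac1{\omega_k}\Big(\frac{y_i}{\omega_k}\oplus\frac{y_i}{\omega_k}\Big),\qquad T_{i,d+1}=T_{i,d}\oplus T_{i,d}\quad(d<d_i), \]
and main gates $x_i=\mathsf s\oplus(\tau_i\oplus T_{i,d_i})$. Every solution has $T_{i,d}=\tanh(2^dy_i)$. At level $1$ take $x_i=1$. Then $y_i=w_i$, and all values lie in $[0,1]$.

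In both circuits, $\New$ moves from a main gate to the source with probability at least $1/2$. It therefore terminates, and it visits at most two main gates in expectation. We probe a vertex whenever $\New$ visits one of its main gates. This determines the structure and the values $p_g$ of all gates belonging to that vertex, so no other probes are needed. Each call to $\New$ uses fresh randomness, so Lemma~\ref{lem:cost} bounds the expected number of probes by $2/t^2$.

In a solution at level $t=\tanh\eta$, the main gates solve \eqref{eq:bp} or \eqref{eq:mf} with fields $h_i+\eta$. Let $D_i$ be the failure label of the gate $\nu_{i\to\emptyset}$ or $x_i$. Lemmas~\ref{lem:law} and \ref{lem:landscape} give $\Pr(D_i<t)=m_i(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coin}]
Apply Theorem~\ref{thm:D} to the model with fields $h_j-h_{min}$, and output $1$ if $D_i<\tanh h_{min}$.
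\end{proof}

We can now justify Remark~\ref{rmk:time}. Each pair is popped at most once, and linked stacks can be joined in constant time, so the work is dominated by $\New$. Between main gates, $\New$ takes $O(\log(2+\Delta+\|J\|_\infty))$ steps and makes at most one binary search in an adjacency list. The infinite sum is sampled in constant expected time by rejection: propose $k$ with probability $1/(k(k+1))$, and accept with probability $k(k+1)/(\omega_k^2+w_i^2)\in[\pi^{-2},1]$.

\section{Estimating the Free Energy}
\subsection{Main bound}
Let $\psi_*$ denote $\psi_{MF}$ or $\psi_{Bethe}$. Let $D=D_I$ for a uniformly random vertex $I$, and let $Y=\tanh^{-1}D$. Thus $Y$ is the strength of the added field at which the witness of a random vertex fails.

\begin{lemma}\label{lem:mean}
We have $\E Y=\psi_*$ and $\E Y^2\le1$.
\end{lemma}
\begin{proof}
Let $G(\eta)$ be the optimal value with fields $h_i+\eta$. It is a maximum of affine functions of $\eta$, so it is convex, and $\sum_im_i(\eta)$ is a subgradient at each $\eta>0$. Moreover,
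\[ 0\le G(\eta)-E_1-n\eta\le n\log(1+e^{-2\eta}). \]
The lower bound comes from the all-ones state. For the upper bound, the original energy is at most $E_1$ and the entropy is at most the sum of the vertex entropies, so we can optimize each vertex separately. Integrating the subgradient gives
\begin{equation}\label{eq:integral}
\psi_*=\int_0^\infty\frac1n\sum_i\big(1-m_i(\eta)\big)\,d\eta=\int_0^\infty\Pr(Y\ge\eta)\,d\eta=\E Y.
\end{equation}
Since $m_i(\eta)\ge\tanh\eta$, we have $\Pr(Y\ge\eta)\le2e^{-2\eta}$. Hence $\E Y^2\le\int_0^\infty4\eta e^{-2\eta}d\eta=1$.
\end{proof}

Small values of $Y$ are expensive to observe but contribute little, so we look for them in only a few of the runs. Fix an integer $N$ and an exponent $q\ge2$. For $k=1,\dots,N$, run an independent copy $D^{(k)}$ of $D$ to the level $t_k=(k/N)^{1/q}$. Output
\[ \hat\psi=\sum_{k\,:\,D^{(k)}\ge t_k}\frac{\tanh^{-1}D^{(k)}}{\lfloor N(D^{(k)})^q\rfloor}. \]

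\begin{lemma}\label{lem:estimator}
Let $M_q=\E[Y^2D^{-q};\,D>0]$. Then $\E(\hat\psi-\psi_*)^2\le2M_q/N$, and the expected number of probes is at most $2\sum_{k\le N}(N/k)^{2/q}$.
\end{lemma}
\begin{proof}
The probe bound follows from Theorem~\ref{thm:D}. For $u\in[0,1]$, exactly $\lfloor Nu^q\rfloor$ of the levels $t_k$ are at most $u$. Hence $\E\hat\psi=\E[Y;\,D\ge t_1]$. By independence, and because $\lfloor z\rfloor\ge z/2$ for $z\ge1$,
\[ \mathrm{Var}(\hat\psi)\le\E\Big[\frac{Y^2}{\lfloor ND^q\rfloor};\,D\ge t_1\Big]\le\frac2N\,\E[Y^2D^{-q};\,D\ge t_1]. \]
By Lemma~\ref{lem:mean} and Cauchy--Schwarz, the squared bias is at most
\[ \E[Y^2;\,D<t_1]\le\frac1N\,\E[Y^2D^{-q};\,0<D<t_1]. \]
Adding the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
On the event $D>0$ we have $Y^2/D^2=Y^2+(Y/\sinh Y)^2\le Y^2+1$, so $M_2\le2$. Take $q=2$ and $N=\lceil4/\epsilon^2\rceil$. The mean squared error is at most $\epsilon^2$, and the expected number of probes is at most $2N(1+\log N)$.
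\end{proof}

\subsection{The Optimal Bound for Mean-Field}
Any exponent $q>2$ removes the logarithm, provided that $M_q$ stays bounded. For this we need $Y$ to have little mass just above $0$. The next lemma is close to the quartic estimate in \cite[Section 2.2]{Koe}. We prove it by the symmetrization argument of Brezis and Oswald \cite{BO}.

\begin{lemma}\label{lem:holder}
For the mean-field approximation, $\Pr(0<Y<\eta)\le(6\eta)^{1/3}$ for all $\eta>0$.
\end{lemma}
\begin{proof}
Let $0<\eta'<\eta$, $x=m(\eta)$ and $z=m(\eta')$. By Theorem~\ref{thm:D}, $x\ge z>0$. From \eqref{eq:mf},
\[ \frac{\tanh^{-1}x_i}{x_i}-\frac{\tanh^{-1}z_i}{z_i}=\frac{h_i+\eta}{x_i}-\frac{h_i+\eta'}{z_i}+\sum_jJ_{ij}\Big(\frac{x_j}{x_i}-\frac{z_j}{z_i}\Big). \]
By the power series of $\tanh^{-1}$, the left side is at least $(x_i^2-z_i^2)/3$. The two field terms together are at most $\eta/x_i$. Multiply by $x_i^2-z_i^2$ and sum over $i$. With $\rho_i=x_i/z_i$, the edge $i\sim j$ contributes
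\[ J_{ij}z_iz_j(\rho_j-\rho_i)\big[(\rho_i-\rho_i^{-1})-(\rho_j-\rho_j^{-1})\big]\le0. \]
Therefore $\sum_i(x_i-z_i)^4\le\sum_i(x_i^2-z_i^2)^2\le6\eta\sum_i(x_i-z_i)$. Jensen's inequality now gives
\[ \Pr(\eta'\le Y<\eta)=\frac1n\sum_i(x_i-z_i)\le(6\eta)^{1/3}. \]
Let $\eta'\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Take $q=9/4$. Since $1/D\le1+1/Y$, we have $Y^2D^{-q}\le(1+Y^2)(1+Y^{-1/4})$. This is at most $4Y^{-1/4}$ when $Y\le1$, and at most $2(1+Y^2)$ otherwise. By Lemma~\ref{lem:holder},
\[ \E[Y^{-1/4};\,Y>0]\le1+\int_1^\infty(6s^{-4})^{1/3}\,ds<7. \]
So $M_q\le32$, and $N=\lceil64/\epsilon^2\rceil$ gives mean squared error at most $\epsilon^2$. The expected number of probes is at most $2\sum_{k\le N}(N/k)^{8/9}\le18N$.
\end{proof}

\subsection{The true free energy}
Let $\delta_r$ be the fraction of vertices whose ball of radius $r$ does not induce a tree.

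\begin{corollary}\label{cor:true}
For every $r\ge1$, the Bethe estimator approximates $\psi$ with root mean squared error at most $\epsilon+\delta_r\log2+O(r^{-1/2})$. The mean-field estimator does so with error at most $\epsilon+O(\|J\|_F/\sqrt n)$. The constants are absolute.
\end{corollary}
\begin{proof}
The second claim follows from Augeri's bound $0\le\log Z-\max\Phi_{MF}=O(\sqrt n\,\|J\|_F)$ \cite{Aug}.

For the first, we compare boundary conditions as in \cite{DM}. The first equality in \eqref{eq:integral} also holds for $\psi$, by the same proof, with the true means $\mu_i(\eta)$ in place of $m_i(\eta)$. Write $t=\tanh\eta$. Both means lie in $[t,1]$. So any vertex satisfies $\int_0^\infty|\mu_i-m_i|\,d\eta\le\int_0^\infty(1-t)\,d\eta=\log2$.

Now suppose the ball around $i$ is a tree. Consider the model on this ball, and the model on this ball with all outside spins fixed to $+1$, which adds fields at distance $r$. By Griffiths' inequality, $\mu_i(\eta)$ lies between the root means of these two tree models. BP is exact on both.

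Run the sampler from $i$ to level $t$ on the two trees and on the original graph, using the same randomness. The runs agree unless they probe a vertex at distance $r$, which takes more than $r$ probes. By Markov's inequality,
\[ |\mu_i(\eta)-m_i(\eta)|\le\min\{1-t,\ 2/(rt^2)\}. \]
Integrate against $d\eta=dt/(1-t^2)$, using the second bound on $[r^{-1/2},1-1/r]$ and the first elsewhere. The result is $O(r^{-1/2})$.
\end{proof}

We leave open whether $poly(1/\epsilon)$ probes suffice for $\psi$ on arbitrary graphs.

\subsection{Some Examples}
\begin{example}\label{ex:lower}
Take a graph with no edges and split the vertices into pairs. Give each pair the fields $(1,1)$ or $(0,2)$. Then $E_1=n$, and all three densities equal $\frac1n\sum_i\log(1+e^{-2h_i})$. This is an affine function, with slope greater than $1/5$, of the fraction of pairs of the second kind. A probe reveals the kind of one pair. Estimating the mean of a bit string to within $O(\epsilon)$ takes $\Omega(\epsilon^{-2})$ queries when the string is long enough \cite{CEG}. So both problems in Theorem~\ref{thm:main} need $\Omega(\epsilon^{-2})$ probes, even if $E_1$ is known.
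\end{example}

\begin{example}
Let every field equal $h_{min}\le1$. Let $i$ be an end of a path on $L$ vertices with very large couplings, hidden among many isolated vertices. Its BP mean is close to $\tanh(Lh_{min})$. Distinguishing $L=\lceil1/h_{min}\rceil$ from twice that length takes $\Omega(1/h_{min})$ probes. So for BP, the best exponent of $1/h_{min}$ in Theorem~\ref{thm:coin} lies between $1$ and $2$. We have not determined it.
\end{example}

\subsection{Aside: Fields of Both Signs}
When $J\ge0$ but the fields have both signs, the two variational problems can still be approximated in time polynomial in $n$; see \cite{Koe} and the references there. Their local complexity is very different, as a reduction from the following result shows.

\begin{theorem}[{\cite[Theorem 2]{BRR}}]\label{thm:brr}
Let $\gamma\le0.01$ and $\log^4n\le\Delta\le n^\gamma$. Estimating the maximum matching size of an $n$-vertex bipartite graph of maximum degree $\Delta$ to within $\gamma n$, with probability at least $0.51$, requires $\Delta^{\Omega(1/\gamma)}$ adjacency list queries.
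\end{theorem}

\begin{theorem}\label{thm:mixed}
Fix any $C$, and consider models with $J\ge0$ and arbitrary $h$. No algorithm estimates $\psi_{MF}$ or $\psi_{Bethe}$ to within $1$, with probability $2/3$, using $(2+\Delta+\|J\|_\infty+\|h\|_\infty)^C$ probes.
\end{theorem}
\begin{proof}
Let $\Gamma$ be a bipartite graph with $n$ vertices and matching number $M$. Its bipartite double cover has known sides $U,W$, each of size $n$, and is isomorphic to two copies of $\Gamma$. For $x\in\{\pm1\}^{U\cup W}$, put
\[ c(x)=\sum_{i\in U}\frac{1-x_i}2+\sum_{j\in W}\frac{1+x_j}2+\sum_{i\in U,\ j\in\partial i}\frac{(1+x_i)(1-x_j)}4. \]
This is the size of a vertex set plus the number of edges it fails to cover. By K\H{o}nig's theorem $\min c=2M$, and $c(\vec1)=n$.

The weights $e^{-\beta c(x)}$ define an Ising model with $J_{ij}=\beta/4$ and $|h_i|\le\beta\Delta$. A probe of this model takes at most $\Delta+1$ queries to $\Gamma$. Both variational optima are at least the largest log-weight of a state. Both are at most $\log Z$: for the Bethe optimum this is Ruozzi's theorem \cite{Ruo}, which holds for $J\ge0$ and any $h$. Hence
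\[ 0\le\psi_*-\beta\Big(\frac12-\frac Mn\Big)\le\log2. \]
With $\beta=4/\gamma$, the supposed algorithm estimates $M$ to within $\gamma n/2$ using $O_{\gamma,C}(\Delta^{C+1})$ queries. For small fixed $\gamma$, $\Delta=\lfloor n^\gamma\rfloor$ and large $n$, this contradicts Theorem~\ref{thm:brr}.
\end{proof}

\end{document}
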